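# Global MAP Estimation under Open Set Label Shift: A Sharp Threshold for EM and an Algorithm Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

Under open set label shift (OSLS), the class proportions change at test time and an out-of-distribution (OOD) class appears. Ye, Tsuchida, Petersson and Barnes proved that their EM algorithm for this problem converges to a Maximum Likelihood Estimate (MLE). We extend that theorem to Maximum *a Posteriori* (MAP) estimation, where the objective is non-convex. There are three results: 1) an explicit threshold $N^*$, depending only on the prior, such that EM converges globally on every dataset of size $N$ if and only if $N\le N^*$, with an $O(1/m)$ rate after $m$ steps; 2) a deterministic algorithm that finds the global MAP value to accuracy $\varepsilon$ on both sides of the threshold, using a number of data passes polylogarithmic in $1/\varepsilon$; and 3) an NP-hardness result that explains why its cost depends on the strength of the prior. The first result also shows that the MAP convergence claim in the appendix of Ye et al. is false as stated.

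## 1. Introduction

A classifier is often deployed on data whose class proportions differ from those seen in training. If the new proportions can be estimated from unlabeled data, the classifier can be corrected without retraining.

**Open Set Label Shift (OSLS):** In OSLS the target domain contains $K$ in-distribution (ID) classes and one OOD class. Ye et al. [1] estimate the target ID label distribution $\pi$ and the target ID ratio $\rho$ by EM. Their main theorem [1, Sec. 4.3] states that this algorithm converges to an MLE. The proof changes variables so that the negative log likelihood becomes convex.

**MAP estimation:** The same algorithm accepts a Dirichlet prior on $\pi$ and a Beta prior on $\rho$, and the experiments in [1] report this MAP version. The change of variables no longer gives a convex problem, as the authors point out. A proposition in their Appendix C.5 nevertheless asserts convergence to the MAP estimate. Its proof establishes convexity in $\pi$ and in $\rho$ separately, which does not imply global convergence.

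**Contributions:** We determine exactly how far the theorem of [1] extends, and give a replacement algorithm where it stops.

- For every prior and sample size, we give a necessary and sufficient condition for EM to converge globally on all datasets (Theorem 4.1). The MLE theorem is the case of flat priors. The condition also admits posteriors that remain non-concave after the change of variables.
- When the condition fails, EM is trapped on an open set of datasets and initializations. For the family of priors used in the experiments of [1], it fails at every sample size (Corollary 4.2).
- For every MAP prior of [1], we compute a globally $\varepsilon$-optimal estimate in $O(\kappa L^3)$ passes. Here $\kappa$ measures the sample size relative to the prior and $L$ is logarithmic (Theorem 4.4). Up to logarithms, EM can need this many passes even below the threshold.
- No algorithm is polynomial in both the input length and $\log(1/\varepsilon)$ unless P = NP (Theorem 4.5).

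## 2. Related Works

**Closed Set Label Shift** estimation by EM goes back to Saerens et al. [2]. Concavity of the log likelihood is used in [3], and MAPLS [4] adds a Dirichlet prior, which preserves concavity.

**Open Set Label Shift** was introduced by Garg et al. [5]. Work after [1] includes a semiparametric approach [6] and a Bayesian approach with dynamic adaptation [7]. We know of no valid global optimality guarantee for the non-convex posterior of [1].

**Convergence of EM** for mixture weights is classical when the prior is flat [8]. The $O(1/m)$ rate in that case is known [9, 10, 11] and was recently placed in a general framework [12], so we do not claim it as new. Kunstner et al. [13] view EM as mirror descent, obtaining stationarity rates in general and optimality rates under convexity. We use the free energy of Neal and Hinton [14] with the parameters maximized out, as in collapsed variational inference [15], together with the telescoping argument of Csiszár and Tusnády [8]. The new elements are the exact condition under which this collapsed objective is concave and the proof that the condition is necessary.

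**Problems with one non-convex direction** are NP-hard in general [16, 17], and our reduction adapts the gadget of those papers. The usual approximation scheme searches a grid along that direction, at a cost polynomial in $1/\varepsilon$ [18]. We obtain a polylogarithmic cost by bounding the radius of analyticity of the profile posterior. This is related to power series methods for central paths [19].

## 3. Problem Setup

### 3.1 Model and assumptions

The ID classes are $1,\dots,K$, and we give the OOD class the index $0$. The source domain has ID label distribution $c>0$ and ID ratio $\rho_s\in(0,1)$. The unknown target parameter is $\theta=(\pi,\rho)\in\Theta:=\Delta^{K-1}\times[0,1]$. We observe target samples $x_1,\dots,x_N$ and are given an ID classifier $f$ and an ID/OOD classifier $h$.

**Assumption 3.1** (as in [1]). The conditional distributions $p(x\mid y)$ agree in the two domains, $f(x)_j=p_s(y=j\mid x,\mathrm{ID})$, and $h(x)=p_s(\mathrm{ID}\mid x)$.

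Define
$$\tilde\pi=(1-\rho,\rho\pi_1,\dots,\rho\pi_K),\qquad a_{i0}=\frac{1-h(x_i)}{1-\rho_s},\qquad a_{ij}=\frac{h(x_i)f(x_i)_j}{\rho_sc_j}.$$
By Bayes' rule, the log likelihood is $\sum_i\log(a_i\cdot\tilde\pi)$ up to a constant. We identify a dataset with the nonnegative matrix $A=(a_{ij})$, whose rows matter only up to scale. We assume $h(x_i)>0$ for some $i$, since otherwise the MLE update of $\pi$ is undefined.

### 3.2 Priors and the EM algorithm

Let $\pi\sim\mathrm{Dir}(\alpha^{\rm in})$ and $\rho\sim\mathrm{Beta}(\alpha_1^{\rm out},\alpha_2^{\rm out})$, with all hyperparameters at least $1$. Put
$$\nu_j=\alpha_j^{\rm in}-1,\qquad b_1=\alpha_1^{\rm out}-1,\qquad b_0=\alpha_2^{\rm out}-1,$$
$$\nu=\sum_j\nu_j,\qquad \nu_{\min}=\min_j\nu_j,\qquad W=N+b_0+b_1.$$
With $0\log0=0$, the log posterior is, up to a constant,
$$F(\theta)=\sum_{i=1}^N\log(a_i\cdot\tilde\pi)+R(\theta),\qquad R(\theta)=\sum_{j=1}^K\nu_j\log\pi_j+b_1\log\rho+b_0\log(1-\rho).$$
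Write $F^*=\max_\Theta F$. The MLE corresponds to $R=0$.

**Algorithm 1 (MLE/MAP-OLS of [1]).** Start from an interior point $\theta^{(0)}$ and repeat:

- **E-step:** Compute $g_{ij}(\theta)=a_{ij}\tilde\pi_j/(a_i\cdot\tilde\pi)$ and the counts $n_j=\sum_ig_{ij}$ for $j=0,\dots,K$. Set $s=N-n_0$.
- **M-step:** Replace $\theta$ by $\theta(n)$, given by $\pi_j=\dfrac{n_j+\nu_j}{s+\nu}$ and $\rho=\dfrac{s+b_1}{W}$.

A *pass* means $O(NK)$ real arithmetic operations, the cost of one iteration.

## 4. Proposed Method

### 4.1 Method Overview

We first study EM through the responsibilities $g$ in place of the parameter $\theta$. In these variables the objective can be concave even when the log posterior is not, and its concavity reduces to a scalar inequality. When that inequality fails, we maximize over $\pi$ with $\rho$ fixed and reconstruct the resulting function of $\rho$ from a few values. All proofs are in Appendix A.

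### 4.2 Global convergence of EM

For $s>0$ let
$$u(s)=\frac1{s+b_1}+\frac1{s+\nu_{\min}}-\frac1s-\frac1{s+\nu}.$$
With $\inf\emptyset=\infty$, define
$$N^*=\inf_{s>0:\ u(s)>0}\left\{s+\sqrt{\frac{b_0^2}4+\frac{b_0}{u(s)}}-\frac{b_0}2\right\}.$$
Solving a quadratic in $N-s$ shows that $N\le N^*$ is equivalent to
$$u(s)\le\frac{b_0}{(N-s)(N-s+b_0)}\qquad\text{for all }s\in(0,N).\tag{1}$$

**Theorem 4.1 (Sharp threshold).** Fix the prior and the sample size $N$.

**(a)** If $N\le N^*$, then for every dataset, every interior $\theta^{(0)}$ and every $m\ge1$, Algorithm 1 satisfies
$$F^*-F(\theta^{(m)})\le\frac\Gamma m,\qquad \Gamma=N\log\frac1{\min_j\tilde\pi_j^{(0)}}+\max R-R(\theta^{(0)}).$$
Moreover, $\theta^{(m)}$ converges to a global maximizer. The only possible exception is when $\nu=0$ and $\rho^{(m)}\to0$, in which case every $(\pi,0)$ is a global maximizer.

**(b)** If $N>N^*$, there are $\delta>0$ and a nonempty open set of pairs $(A,\theta^{(0)})$, with $A$ positive, on which
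$$F(\theta^{(m)})\le F^*-\delta\qquad\text{for all }m\ge1.$$
Each such pair occurs with positive probability in some model satisfying Assumption 3.1, with the initialization $\theta^{(0)}=(c,\rho_s)$ used in [1].

**Corollary 4.2 (Priors that are safe for every sample size).** Algorithm 1 converges to the global maximum for all sample sizes, datasets and interior initializations if and only if
$$b_1\ge\nu-\nu_{\min}.$$
If $K\ge2$, $\nu>0$ and the Beta prior is flat, then $N^*=0$.

The experiments in [1, App. D.6] combine a Dirichlet prior with a flat Beta prior. The corollary concerns this family of priors and makes no claim about the particular datasets used there.

### 4.3 Profile posterior of the target ID ratio

In this subsection and the next, assume $\nu_{\min}>0$, as MAP-OLS does. The Beta prior may be flat. Let $\sigma(t)=1/(1+e^{-t})$ and
$$\kappa=1+\frac N{\nu_{\min}},\qquad P(t)=\max_\pi F(\pi,\sigma(t)).$$
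The inner problem is strictly concave and has an interior maximizer $\pi(t)$. The function $P$ can have several local maxima, but it is regular on a scale that does not depend on the entries of $A$.

**Lemma 4.3 (Analytic profile).** For each real $t_0$, the function $P$ extends holomorphically to a neighborhood of the disc $|t-t_0|\le1/(8\sqrt\kappa)$, and $|P(t)-P(t_0)|\le W$ on that disc. For real $t$ in the disc,
$$\max_j\left|\frac{\pi_j(t)}{\pi_j(t_0)}-1\right|\le2\sqrt\kappa\,|t-t_0|.$$

### 4.4 Overall Framework

Given $\varepsilon\in(0,1]$, set
$$T=\log\frac{8W}\varepsilon,\quad d=\Big\lceil\log_2\frac{8W}\varepsilon\Big\rceil,\quad \omega=\frac1{16\sqrt\kappa},\quad \varepsilon'=\min\Big\{\frac{2^{-d}\varepsilon}{16},\frac{\nu_{\min}}{200}\Big\},$$
and $t_k=-T+k\omega$. To *solve at $t$* means to find $\pi$ with $F(\pi,\sigma(t))\ge P(t)-\varepsilon'$.

**Algorithm 2 (Global MAP).**

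1. **Initialize:** Solve at $t_0$ by running Algorithm 1 from $\pi_j=\nu_j/\nu$ with $\rho$ frozen at $\sigma(t_0)$. Call the result $\hat\pi^0$.
2. **Sweep:** For $k=0,1,\dots$ while $t_k<T$:
   - Solve at $d+1$ equally spaced nodes of $[t_k,t_{k+1}]$, including the endpoints. Use restarted accelerated gradient ascent on $\{\pi\in\Delta^{K-1}:\frac12\hat\pi^k\le\pi\le\frac32\hat\pi^k\}$, as specified in Appendix A.6.
   - Let $\hat\pi^{k+1}$ be the solution at $t_{k+1}$.
   - Interpolate the $d+1$ computed values by a polynomial $p_k$ of degree at most $d$.
3. **Select:** Find $\hat t$ that maximizes the piecewise polynomial to within $\varepsilon/8$.
4. **Output:** Solve at $\hat t$ as in step 2, and return the solution with $\hat\rho=\sigma(\hat t)$.

**Theorem 4.4 (Global MAP estimate).** Let $\nu_{\min}>0$ and $L=\log\big(8(W+\nu)\kappa/\varepsilon\big)$. For every dataset, Algorithm 2 returns $\hat\theta$ with $F^*-F(\hat\theta)\le\varepsilon$. It uses $O(\kappa L^3)$ passes and $\sqrt\kappa\,L^{O(1)}$ further scalar operations.

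The cost is polynomial in $1/\nu_{\min}$. The next result shows that one should not expect a cost polynomial in its logarithm.

**Theorem 4.5 (Hardness).** Unless P = NP, no algorithm finds a rational $\varepsilon$-optimal $\theta$, for all rational datasets and hyperparameters greater than $1$, in time polynomial in the input bit length and $\log(1/\varepsilon)$.

## 5. Examples

We ran no experiments. The following examples can be checked by hand.

**Size of the threshold:** Let all hyperparameters equal $2$. Then
$$u(s)=\frac{(K-2)s-K}{s(s+1)(s+K)}.$$
For $K=2$ we have $N^*=\infty$, while for $K=10$ the choice $s=2$ gives $N^*\le5$. For $K=3$ we have $u\le0$ on $(0,3]$, $u<1/110$ everywhere, and $u(5)=1/120$. Hence $13\le N^*<16$. In this last case $R$ is not concave in $\tilde\pi$ where $\rho$ is small and $\pi$ is near a vertex, so Theorem 4.1(a) goes beyond concave posteriors. Multiplying all $\nu_j,b_0,b_1$ by a constant multiplies $N^*$ by the same constant.

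**A trap:** Let $K=2$, $N=100$, $\nu_1=\nu_2=1$ and $b_0=b_1=0.01$, and let every row of $A$ be $(2,3,0)$. In the region $\rho\le1/200$, $\pi_1\le3/5$, the E-step gives $s<0.46$, so EM never leaves the region. There $F\le100\log2<70$, whereas $F>96$ at $\rho=0.99$, $\pi_1=0.9$. This contradicts the MAP proposition of [1].

**Cost of EM below the threshold:** Let $K=2$, let all rows be $(1,1,1)$, and let $\nu_1=\nu_2=b_0=b_1=\beta\le N$, so that $N^*=\infty$. Start from $\rho=1/2$, $\pi_1=3/4$. Each iteration multiplies $\pi_1-1/2$ by $N/(N+4\beta)$, and the gap is at least $\beta(2\pi_1-1)^2$. So EM needs $\Omega(\kappa\log(\beta/4\varepsilon))$ passes.

## 6. Conclusion

The global convergence theorem of Ye et al. extends from the MLE to MAP estimation exactly when $N\le N^*$. Beyond this threshold EM can fail, but the global MAP estimate can still be computed in $O(\kappa L^3)$ passes. These are worst-case optimization guarantees. They do not address statistical error, and we have not shown that the linear dependence on $\kappa$ is optimal among all algorithms.

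## Appendix A. Mathematical Proofs

### A.1 A one-step inequality for EM

Let $\Theta'$ be either $\Theta$ or a slice on which $\rho\in(0,1)$ is frozen. In this subsection the M-step, $F^*$ and $\max R$ refer to $\Theta'$.

Let $Q$ be the set of row-stochastic matrices $q$ with $q_{ij}=0$ whenever $a_{ij}=0$. The column sums $n(q)$ lie in $S=\{n\ge0:\sum_{j=0}^Kn_j=N\}$. Write $\mathrm{KL}(p\|q)=\sum p\log(p/q)$, summed over all entries. Define
$$C(n;\theta)=\sum_{j=0}^Kn_j\log\tilde\pi_j+R(\theta),\qquad \Psi(n)=\max_{\theta\in\Theta'}C(n;\theta),\qquad H(n)=\sum_{j=0}^Kn_j\log n_j,$$
$$\Phi(q)=\sum_{i,j}q_{ij}\log\frac{a_{ij}}{q_{ij}}+\Psi(n(q)).$$
The M-step $\theta(n)$ attains the maximum in $\Psi$. Whenever $F(\theta)>-\infty$,
$$\sum_{i,j}q_{ij}\log\frac{a_{ij}}{q_{ij}}+C(n(q);\theta)=F(\theta)-\mathrm{KL}(q\|g(\theta)).\tag{2}$$
If $F(\theta)=-\infty$, the left side is also $-\infty$. Thus $\max_Q\Phi=F^*$. With $g^m=g(\theta^{(m)})$, we also get
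$$F(\theta^{(m)})\le\Phi(g^m)\le F(\theta^{(m+1)}).\tag{3}$$
By induction, $g^m_{ij}>0$ whenever $a_{ij}>0$.

**Lemma A.1.** Suppose $\lambda H-\Psi$ is convex on the relative interior of $S$ for some $\lambda\in(0,1]$. Let $p$ maximize $\Phi$, and put $D_m=\mathrm{KL}(p\|g^m)$. Then $D_0\le\Gamma$ and
$$0\le F^*-F(\theta^{(m+1)})\le\lambda D_m-D_{m+1}.$$

*Proof.* For interior $n$, the affine function $C(\cdot\,;\theta(n))$ lies below $\Psi$ and touches it at $n$. It is therefore the tangent of $\Psi$ at $n$. Convexity of $\lambda H-\Psi$ gives
$$\Psi(n')-C(n';\theta(n))\le\lambda\,\mathrm{KL}(n'\|n)\qquad(n'\in S).\tag{4}$$
By continuity, (4) also holds for boundary points $n$ with $n_0<N$, provided $\operatorname{supp}n'\subseteq\operatorname{supp}n$. It therefore applies to $n'=n(p)$ and $n=n(g^m)$.

Identity (2) with $q=p$ reads
$$F^*-F(\theta)+\mathrm{KL}(p\|g(\theta))=\Psi(n(p))-C(n(p);\theta).$$
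For $\theta=\theta^{(m+1)}$, the right side is at most $\lambda\,\mathrm{KL}(n(p)\|n(g^m))$ by (4). This is at most $\lambda D_m$ by the log-sum inequality. For $\theta=\theta^{(0)}$, the right side is at most $\Gamma$, because $\Psi\le\max R$. ∎

### A.2 Proof of Theorem 4.1(a)

**Convexity:** Take $\Theta'=\Theta$ and write $\phi(z)=z\log z$. Substituting the M-step gives
$$\Psi(n)=\sum_{j=1}^K\phi(n_j+\nu_j)-\phi(s+\nu)+\phi(s+b_1)+\phi(n_0+b_0)-\phi(W).$$
Let $z$ be a direction with $\sum_{j=0}^Kz_j=0$. The second derivative of $H-\Psi$ along $z$ is
$$\sum_{j=1}^K\frac{\nu_j}{n_j+\nu_j}\frac{z_j^2}{n_j}+z_0^2\left[\frac{b_0}{n_0(n_0+b_0)}+\frac1{s+\nu}-\frac1{s+b_1}\right].$$
We have $\nu_j/(n_j+\nu_j)\ge\nu_{\min}/(s+\nu_{\min})$, and Cauchy–Schwarz gives $\sum_{j\ge1}z_j^2/n_j\ge z_0^2/s$. The first sum is therefore at least $z_0^2\big(\frac1s-\frac1{s+\nu_{\min}}\big)$. The whole expression is at least
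$$z_0^2\left[\frac{b_0}{n_0(n_0+b_0)}-u(s)\right],$$
which is nonnegative by (1).

**Rate:** Lemma A.1 applies with $\lambda=1$. Telescoping gives $\sum_{k=1}^m\big(F^*-F(\theta^{(k)})\big)\le\Gamma$. The summands are nonincreasing by (3), which proves the rate.

**Iterates:** Choose a subsequence $g^{m_k}\to p$. Since $\Phi$ is continuous on $Q$, (3) shows that $p$ maximizes $\Phi$. For this $p$, the sequence $D_m$ is nonincreasing and $D_{m_k}\to0$. Hence $g^m\to p$.

Let $\bar n=n(p)$ and $\bar s=N-\bar n_0$. If $\bar s+\nu>0$, then $\theta^{(m)}\to\theta(\bar n)$, and (2) gives $F(\theta(\bar n))\ge\Phi(p)=F^*$.

If $\bar s=\nu=0$, then $\rho^{(m)}\to\bar\rho=b_1/W$. For any positive $\pi$, the point $\theta=(\pi,\bar\rho)$ maximizes $C(\bar n;\cdot)$. So (2) forces $F(\theta)=F^*$ and $p=g(\theta)$. Some ID entry of $A$ is positive, so $\bar s=0$ implies $\bar\rho=0$. This is the stated exception. ∎

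### A.3 Proof of Theorem 4.1(b)

Since (1) fails, we have $\nu>0$, so $\theta(n)$ is continuous on $S$. Relabel the classes so that $\nu_1=\nu_{\min}$.

**Step 1: A one-dimensional instance.** For $\zeta\in\mathbb R$, let $A_\zeta$ have $N$ rows equal to $(1,e^\zeta,0,\dots,0)$. After any E-step the counts have the form $(N-s,s,0,\dots,0)$. One further iteration maps $s$ to
$$\Lambda(s)=N\sigma(\zeta+\psi(s)),\qquad \psi(s)=\log\frac{(s+\nu_1)(s+b_1)}{(s+\nu)(N-s+b_0)},$$
with limiting values at the endpoints. Both functions are nondecreasing.

Put $\chi(s)=\psi(s)-\log\frac s{N-s}$. Then $\Lambda(s)-s$ has the sign of $\zeta+\chi(s)$, and
$$\chi'(s)=u(s)-\frac{b_0}{(N-s)(N-s+b_0)}.$$
Failure of (1) gives $0<s_-<s_+<N$ with $\chi(s_-)<\chi(s_+)$. For every $\zeta\in(-\chi(s_+),-\chi(s_-))$,
$$\Lambda(s_-)<s_-,\qquad \Lambda(s_+)>s_+.\tag{5}$$

**Step 2: Unequal heights.** Let $\varphi_\zeta(s)$ be the value of $\Phi$ when all rows of $q$ equal $(1-s/N,s/N,0,\dots,0)$. Then $\varphi_\zeta(s)=\varphi_0(s)+\zeta s$. Define
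$$M_-=\max_{[0,s_-]}\varphi_\zeta,\qquad M_+=\max_{[s_+,N]}\varphi_\zeta.$$
The difference $M_+-M_-$ increases in $\zeta$ at rate at least $s_+-s_-$. We can therefore fix $\zeta$ satisfying (5) with $M_-\ne M_+$. Both values are at most $F^*$, so the smaller is strictly below $F^*$.

**Step 3: Traps.** Consider the compact sets
$$U_-=\{n\in S:N-n_0\le s_-\},\qquad U_+=\Big\{n\in S:n_1\ge s_+,\ \sum_{j\ge2}n_j\le\eta\Big\}.$$
The coordinate $\tilde\pi_0$ is bounded away from zero on $\theta(U_-)$, and so is $\tilde\pi_1$ on $\theta(U_+)$. Thus, for $A$ near $A_\zeta$, all $a_i\cdot\tilde\pi$ are bounded away from zero on these sets. In particular, the EM map on counts is jointly continuous in $(A,n)$.

Take $A=A_\zeta$, and let $(N-s',s',0,\dots,0)$ be the image of $n$.

- On $U_-$ we have $\tilde\pi_1/\tilde\pi_0\le e^{\psi(s_-)}$, so $s'\le\Lambda(s_-)<s_-$.
- On $U_+$ with $\eta=0$ we have $s'\ge\Lambda(s_+)>s_+$. By compactness, $s'>s_+$ still holds for some $\eta>0$, which we now fix.

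So the image of each set satisfies its defining inequalities strictly. By (2), we also have $F(\theta(n))\le\varphi_\zeta(s')\le M_\pm$ on $U_\pm$. Let $U$ be the set with the smaller bound.

**Step 4: Perturbation.** For $A$ near $A_\zeta$, the set $U$ remains invariant. The change in $F$ is uniformly small on $\theta(U)$, and it is small at a fixed global maximizer for $A_\zeta$. Hence $F\le F^*-\delta$ on $\theta(U)$ for some $\delta>0$ and all nearby $A$.

Choose any positive $\pi^{(0)}$. Take $\rho^{(0)}$ close to $0$ if $U=U_-$, and close to $1$ otherwise. The first E-step for $A_\zeta$ then satisfies the inequalities of $U$ strictly, and the same holds for all nearby $(A,\theta^{(0)})$. Restricting to positive $A$ gives the open set.

**Step 5: Realization.** Given such a pair, let the source domain put a small mass on each of $N$ points $x_i$, with class posterior $g_{i\cdot}(\theta^{(0)})$. Put the remaining mass on $K+1$ further points, one belonging purely to each class, so that the label marginal is $\tilde\pi^{(0)}$. Let $f$ and $h$ be the true posteriors. Then $(c,\rho_s)=\theta^{(0)}$, and the rows of $A$ are recovered up to scale. The sample $x_1,\dots,x_N$ has positive probability under any label-shifted target. ∎

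### A.4 Proof of Corollary 4.2

If $b_1\ge\nu-\nu_{\min}$, then
$$\frac1{s+b_1}-\frac1{s+\nu}\le\frac{\nu_{\min}}{(s+\nu-\nu_{\min})(s+\nu)}\le\frac{\nu_{\min}}{s(s+\nu_{\min})}.$$
So $u\le0$ and $N^*=\infty$. Otherwise $u(s)=(\nu-\nu_{\min}-b_1)s^{-2}+O(s^{-3})$ is positive for large $s$, and $N^*<\infty$.

In the last case of the corollary, $b_0=0$ and $u(s)=\frac1{s+\nu_{\min}}-\frac1{s+\nu}>0$ for all $s$. Hence $N^*=0$. ∎

### A.5 Proof of Lemma 4.3

**Coordinates:** Fix any real $t_0$, and write $\pi=\pi(t_0)$, $\rho=\sigma(t_0)$ and $g=g(\pi,\rho)$. Give $\mathbb C^{N+K}$ the norm $\|v\|^2=\sum_rw_r|v_r|^2$, where $w=(1,\dots,1,\nu_1,\dots,\nu_K)$. Put
$$\mathbf e=(g_{10},\dots,g_{N0},0,\dots,0),\qquad v_y=\Big(\big(\textstyle\sum_{j\ge1}g_{ij}y_j\big)_{i\le N},\ y\Big).$$
Let $V=\{v_y:y\in\mathbb C^K,\ \sum_j\pi_jy_j=0\}$, and let $\Pi$ be the orthogonal projection onto $V$. It is a real matrix.

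Set $t=t_0+\tau$, $\xi=e^{-\tau}-1$, $\pi'_j=\pi_j(1+y_j)$ and $v=\xi\mathbf e+v_y$. For real arguments, direct substitution gives
$$F(\pi',\sigma(t))-P(t_0)=\sum_rw_r\log(1+v_r)-b_0\tau-W\log\big(1+(1-\rho)\xi\big).\tag{6}$$
With operations taken entrywise, the first-order condition for $\pi'=\pi(t)$ is $\Pi[1/(1+v)]=0$. At $\tau=0$ this says $\Pi\mathbf1=0$.

**Contraction:** For complex $|\xi|<1/(6\sqrt\kappa)$, define
$$B_\xi=\{v\in\xi\mathbf e+V:\|v\|\le\sqrt{\nu_{\min}}/4\},\qquad \mathcal S(v)=\xi(I-\Pi)\mathbf e+\Pi\Big[\frac{v^2}{1+v}\Big].$$
On $B_\xi$ we have $|y_j|\le1/4$. The first $N$ entries of $v$ are convex combinations of $\xi,y_1,\dots,y_K$, so $\|v\|_\infty\le1/4$. Hence
$$\|\mathcal S(v)\|\le|\xi|\sqrt N+\|v\|/3\le\sqrt{\nu_{\min}}/4,\tag{7}$$
and $\mathcal S$ maps $B_\xi$ into itself.

On $|z|\le1/4$, the derivative of $z^2/(1+z)$ is $1-(1+z)^{-2}$, whose modulus is at most $(3/4)^{-2}-1=7/9$. So $\mathcal S$ is a $7/9$-contraction. Its iterates from $\xi(I-\Pi)\mathbf e$ are holomorphic in $\xi$ and converge uniformly. The fixed point $v(\xi)$ is therefore holomorphic, and (7) gives $\|v(\xi)\|\le\frac32|\xi|\sqrt N$.

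Since $1/(1+v)=1-v+v^2/(1+v)$, the fixed point satisfies $\Pi[1/(1+v)]=\Pi\mathbf1=0$. For real $\xi$ it is real, and so it represents $\pi(t)$. Substituting it into (6) gives the holomorphic extension.

**Bounds:** If $|\tau|\le1/(8\sqrt\kappa)$, then $|\xi|\le\frac87|\tau|\le1/(7\sqrt\kappa)$. Thus
$$\|y\|_\infty\le\|v\|/\sqrt{\nu_{\min}}\le2\sqrt\kappa\,|\tau|.$$
Since $\Pi\mathbf1=0$, we have $\sum_rw_rv_r=\xi\sum_ig_{i0}$. Using $|\log(1+z)-z|\le|z|^2$, the sum in (6) has modulus at most $N|\xi|+\|v\|^2\le N/5$. The other two terms have moduli at most $b_0/8$ and $W/6$. The total is at most $W$. ∎

### A.6 Proof of Theorem 4.4

We use the following accelerated gradient bound [20]. Suppose a concave function is $\beta$-smooth on a compact convex set $Y$ in a Euclidean norm. Then $m$ steps from $y_0$ leave a gap of at most $2\beta\|y_0-y^*\|^2/m^2$. Each step uses one gradient at a point of $Y$ and one projection onto $Y$.

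**Step 1: Range of $\rho$.** Let $(\pi^*,\rho^*)$ be optimal and put $\eta=\varepsilon/(8W)$. Clip $\rho^*$ to $[\eta,1-\eta]$. Each of $\rho$, $1-\rho$ and $a_i\cdot\tilde\pi$ keeps at least a fraction $1-\eta$ of its value. So $F$ decreases by at most $-W\log(1-\eta)\le\varepsilon/4$, and
$$\max_{[-T,T]}P\ge F^*-\varepsilon/4.$$

**Step 2: Initialization.** With $\rho$ frozen, $\Psi(n)$ equals $\sum_{j\ge1}\phi(n_j+\nu_j)-\phi(s+\nu)$ plus an affine function. Its second derivative along $z$ is at most
$$\sum_{j\ge1}\frac{z_j^2}{n_j+\nu_j}\le\Big(1-\frac1\kappa\Big)\sum_{j\ge0}\frac{z_j^2}{n_j}.$$
Lemma A.1 with $\lambda=1-1/\kappa$ bounds the gap after $m$ iterations by $\lambda^m\Gamma$. The starting point maximizes $R$ on the slice, so $\Gamma=O(NL)$. Since $\log(1/\varepsilon')=O(L)$, step 1 of the algorithm takes $O(\kappa L)$ passes.

**Step 3: Warm starts.** Suppose $\hat\pi^k$ solves at $t_k$, and put $r_j=\hat\pi_j^k/\pi_j(t_k)$. Concavity of the log likelihood in $\pi$ and the first-order condition give
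$$\sum_j\nu_j(r_j-1-\log r_j)\le\varepsilon'\le\nu_{\min}/200.$$
Hence $r_j\in[7/8,9/8]$. By Lemma 4.3, $\pi_j(t)/\hat\pi^k_j\in[7/9,9/7]$ for all $t\in[t_k,t_{k+1}]$. So the box in Algorithm 2 contains $\pi(t)$.

Write $\pi_j=\hat\pi_j^k(1+y_j)$, where $y\in Y=\{y:\hat\pi^k\cdot y=0,\ \|y\|_\infty\le1/2\}$. With $g=g(\hat\pi^k,\sigma(t))$, the objective is a constant plus
$$\sum_i\log\Big(1+\sum_{j\ge1}g_{ij}y_j\Big)+\sum_j\nu_j\log(1+y_j).$$
Use the norm $\|z\|_\nu^2=\sum_j\nu_jz_j^2$. Since $(\sum_jg_{ij}z_j)^2\le\sum_jg_{ij}z_j^2$, the negative second derivative along $z$ lies between $\frac49\|z\|_\nu^2$ and $4\kappa\|z\|_\nu^2$ throughout $Y$. Restarting the accelerated method every $\lceil9\sqrt\kappa\rceil$ steps therefore halves the gap each time.

The gap at $y=0$ is at most $(N+\nu)/2$. Projection onto $Y$ is a continuous quadratic knapsack problem and costs $O(K)$ operations [21]. So each solve takes $O(\sqrt\kappa L)$ passes. The solve at $t_{k+1}$ continues the induction.

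**Step 4: Interpolation.** Lemma 4.3 and Cauchy's estimate give $|P^{(d+1)}(t)|\le(d+1)!\,W(8\sqrt\kappa)^{d+1}$ for every real $t$. Interpolating exact values on a cell thus has error at most
$$W(8\sqrt\kappa\,\omega)^{d+1}=W2^{-d-1}\le\varepsilon/16.$$
For equally spaced nodes, the $l$-th Lagrange basis polynomial is bounded by $\binom dl$ on the cell. The errors at the nodes therefore add at most $2^d\varepsilon'\le\varepsilon/16$. Hence $|p_k-P|\le\varepsilon/8$ on every cell, and
$$F(\hat\theta)\ge P(\hat t)-\varepsilon'\ge\max_{[-T,T]}P-\tfrac38\varepsilon-\varepsilon'\ge F^*-\varepsilon.$$

**Step 5: Cost.** There are $O(\sqrt\kappa L)$ cells, each with $O(L)$ nodes, and each node costs $O(\sqrt\kappa L)$ passes. The total is $O(\kappa L^3)$. Forming each $p_k$ and maximizing it, by Sturm-sequence bisection on $p_k'$, takes $L^{O(1)}$ scalar operations. ∎

### A.7 Proof of Theorem 4.5

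We reduce from Subset Sum, with positive integers $\beta_1,\dots,\beta_k$ and a target $0\le\beta_0\le B:=\sum_{l\ge1}\beta_l$. Below, "poly" denotes a polynomial in the length of this instance.

**Step 1: A gadget in the style of [16, 17].** Let $Z$ be the nonempty polytope with variables $z_l,z_{lm}\in[0,1]$ for $l<m$, and constraints $z_{lm}\ge z_l+z_m-1$ and $\sum_l\beta_lz_l=\beta_0$. Define the linear forms
$$w_1=\sum_l8^{-l}z_l\in[0,\tfrac17],\qquad w_2=\sum_l64^{-l}z_l+2\sum_{l<m}8^{-l-m}z_{lm}.$$
Let $\mu_l=\min(z_l,1-z_l)$. Then $z_l(1-z_l)\ge\mu_l/2$ and $z_lz_m-z_{lm}\le\mu_l$, so
$$w_2-w_1^2\ge\Big(\frac12-\frac27\Big)\sum_l64^{-l}\mu_l.$$
For a yes-instance, $\min_Z(w_2-w_1^2)=0$. For a no-instance, rounding $z$ shows that $\sum_l\beta_l\mu_l\ge1$. In that case $w_2-w_1^2\ge\gamma:=64^{-k}/(5B)$ throughout $Z$.

**Step 2: Embedding in the simplex.** Add slack variables to describe $Z$ by equations in $J$ nonnegative variables $y_1,\dots,y_J$, each at most $2$. Take $K=J+2$ and set
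$$\tilde\pi_0=\frac{1-\gamma w_1}2,\qquad \tilde\pi_1=\frac14,\qquad \tilde\pi_{1+l}=\frac{y_l}{8J}\quad(1\le l\le J).$$
Let $\tilde\pi_K$ take the remaining mass, which is nonnegative. The image of $Z$ has the form $X=\{\tilde\pi\in\Delta^K:M\tilde\pi=0\}$, for a rational matrix $M$ of polynomial size with entries in $[-1/2,1/2]$.

Choose a rational vector $\ell$ of polynomial size with $\ell\cdot\tilde\pi=\gamma w_1-\gamma^2w_2/2$ on $X$, and put $G=\ell\cdot\tilde\pi+\log\pi_1$. On $X$ we have $\pi_1=1/(2+2\gamma w_1)$. Taylor's theorem then gives
$$-\frac{\gamma^3}{1000}\le G+\log2+\frac{\gamma^2}2(w_2-w_1^2)\le0.$$
So $\max_XG+\log2$ is at least $-\gamma^3/1000$ for a yes-instance and at most $-\gamma^3/2$ for a no-instance.

**Step 3: The posterior.** For small $\eta>0$, let the rows of $A$ be $\mathbf1+\eta\ell$ together with $\mathbf1\pm M_r$ for each row $M_r$ of $M$. These rows are positive, so they can be realized as in Appendix A.3. Set $\nu_1=\eta$, and set every other $\nu_j$ and both $b_0,b_1$ equal to $\eta^2$. Then
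$$F/\eta\le G-\|M\tilde\pi\|_2^2/\eta.\tag{8}$$
Mixing a maximizer of $G$ on $X$ with a fraction $\eta$ of the uniform vector shows that
$$F^*/\eta\ge\max_XG-2^{\rm poly}\,\eta\log(1/\eta).$$
In particular, $F^*/\eta\ge-1$ for small $\eta$. Since $G\le\|\ell\|_\infty$, inequality (8) gives $\|M\tilde\pi\|_2^2\le\eta(1+\|\ell\|_\infty)$ at a maximizer of $F$.

Hoffman's bound for rational systems [22] states that $\operatorname{dist}(\tilde\pi,X)\le2^{\rm poly}\|M\tilde\pi\|_2$ on the simplex. Near $X$, the function $G$ is $2^{\rm poly}$-Lipschitz in $\tilde\pi$. Combining these facts with (8) yields
$$\big|F^*/\eta-\max_XG\big|\le2^{\rm poly}\sqrt\eta.$$
Choose $\eta$, of polynomial bit length, so that the right side is at most $\gamma^3/10$. Take $\varepsilon=\eta\gamma^3/10$.

At an $\varepsilon$-optimal point, $F/\eta+\log2$ is at least $-0.21\gamma^3$ for a yes-instance and at most $-0.4\gamma^3$ for a no-instance. Evaluating it to polynomially many bits decides Subset Sum. ∎
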